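# Hypothesis Transfer with Analytic Losses: Stable Decisions at Logarithmic Cost in the Tie-Breaking Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classifiers obtained by adapting a source hypothesis to $m$ target examples, and ask how often the predicted label changes when one example is redrawn. Near-ties between class scores are resolved by a random offset of size $\sigma>0$. For a fixed number of classes, bounded features and regularization $\lambda\ge 1/m$, classical stability bounds this probability by $O(1/(\sigma m\lambda))$. For a class of analytic convex training losses that includes the multinomial logistic loss, we prove the bound

$$O\Big(\Big(\frac1{\sqrt m}+\frac{\sqrt{\log m}}{m\lambda}\Big)\log\frac m\sigma\Big)$$

for every distribution, dimension and source. Over this class it is tight up to a factor $\log m$ when $\lambda\le1$ and $\sigma\le m^{-15}$. Similar upper bounds hold for Regularized Least Squares with a bounded source, and for gradient descent run for bounded time on analytic models. As a consequence, the Leave-One-Out risk on $m+1$ examples estimates the risk of the classifier trained on $m$ of them, under any bounded misclassification costs. The offset cannot be removed in general: without it, this estimate can fail for least squares with a hierarchy of four classes.

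## 1. Introduction

A classifier is usually trained with one loss and judged with another. Training uses a smooth function of the class scores. Evaluation uses the cost of the predicted label, which is discontinuous in the scores.

Kuzborskij & Orabona (2013) analyzed Hypothesis Transfer Learning (HTL) for Regularized Least Squares (RLS), using the square loss in both roles. Their aim was to explain when the Leave-One-Out (LOO) risk can be trusted to choose transfer parameters. They left open the extension to other algorithms and to an arbitrary evaluation loss, and named multiclass and hierarchical classification as the intended applications.

The obstacle is that stable scores need not give stable decisions. The usual remedy is to blur the decision boundary over a width $\sigma$, which multiplies the stability bound by $1/\sigma$. The bound is then informative only if $\sigma$ exceeds the largest possible effect of one example. A blur of that size can erase the classifier. With a narrow kernel, for instance, the learned scores at new points may be far smaller.

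In this paper we show that for analytic training losses the price of the blur is $\log(1/\sigma)$. The other cost is a term of order $m^{-1/2}$, which majority vote already requires. Hence $\sigma$ may be smaller than any power of $1/m$, and no margin, density or label-noise condition is needed. For the logistic loss, the leading term is also proportional to the risk of the source. We complement this with a nearly matching lower bound, and with an example showing that the extension proposed by Kuzborskij & Orabona is false at $\sigma=0$.

The proof gives the training examples complex weights. The solution is holomorphic in these weights, so the scores are exponentially close to low-degree polynomials in the bits that select the training set. The predicted label is then governed by polynomial threshold functions, which have small average sensitivity.

Section 2 fixes the setting and Section 3 reviews earlier work. The algorithms appear in Section 4. The main result is Theorem 2 in Section 5. It is discussed in Section 5.1 and proved in Section 5.2, and the lower bounds are proved in Section 5.3. Section 6 concludes.

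## 2. Definitions and Problem Setting

The input space $\mathcal X$ is the unit ball of a real Hilbert space, so bounded kernels are included. The label set is $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$. The training set $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$ and $m\ge2$, is drawn i.i.d. from an arbitrary distribution $\mu$. An independent test point is denoted by $z=(x,y)$.

A hypothesis is a score function $f:\mathcal X\to\mathbb R^K$. Fix $0\le\sigma\le1/4$, and draw an *offset* $b$ uniformly from $[0,\sigma]^K$. The predicted label is

$$\hat y(f,x)=\operatorname*{argmax}_k\,\big(f_k(x)+b_k\big),$$

with exact ties going to the smallest index. The offset is drawn once, independently of the data, and plays no part in training. It can change a prediction only when the two best scores are within $\sigma$ of each other.

Let $c:\mathcal Y^2\to[0,1]$ be any cost matrix with $c(y,y)=0$. Examples are the zero-one cost and a normalized distance in a class hierarchy. The *loss* and the *expected risk* are

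$$\ell(f,z)=c(\hat y(f,x),y),\qquad R_\mu(f)=\mathbb E_z[\ell(f,z)].$$

Probabilities and expectations without a subscript are over both the data and $b$.

Given one more example $z_{m+1}$, let $f^{\setminus i}$ be the hypothesis trained on $z_1,\dots,z_{m+1}$ without $z_i$. In particular, $f^{\setminus(m+1)}$ is the hypothesis $f_S$ trained on $S$. The *LOO risk* is

$$\hat R^{\,\mathrm{loo}}=\frac1{m+1}\sum_{i=1}^{m+1}\ell(f^{\setminus i},z_i).$$

Every hypothesis in this paper is therefore trained on exactly $m$ points.

### 2.1. Hypothesis Transfer Learning Problem

**Definition 1 (HTL algorithm).** *An HTL algorithm maps a training set $S$ and a fixed source hypothesis $f':\mathcal X\to\mathbb R^K$ to a hypothesis $f_S$. We require the map to be deterministic and invariant under permutations of $S$.*

For a training loss $\phi:\mathbb R^K\times\mathcal Y\to\mathbb R$, the quality of the source is measured by $R^\phi_\mu(f')=\mathbb E[\phi(f'(x),y)]$. It enters our bounds through

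$$\nu=\mathbb P\big(\operatorname{mar}(f_S,z)\le\tfrac12\big),\qquad \operatorname{mar}(f,z)=f_y(x)-\max_{k\ne y}f_k(x).$$

Nothing is assumed about $\nu$, and it can always be replaced by $1$. A wrong prediction has margin at most $\sigma$, so $\mathbb E[R_\mu(f_S)]\le\nu$.

## 3. Related Work

Distribution-free analysis of the LOO classification error began with local rules (Rogers & Wagner, 1978). Devroye & Wagner (1979) proved a mean squared error of order $m^{-1/2}$ for potential function rules, with a constant depending on the potential, and showed that this order is best possible. The score of such a rule is a sum of independent terms, which is not true of a regularized minimizer. Kearns & Ron (1999) treated other algorithms, with bounds that depend on the VC dimension.

For regularized kernel machines, Bousquet & Elisseeff (2002) obtained stability $O(1/(\sigma m\lambda))$ for a margin loss of width $\sigma$. Machart & Ralaivola (2012) studied confusion matrices built from Lipschitz surrogates. Soloff et al. (2024) stabilized decisions by combining bagging with a set-valued argmax of tolerance $\sigma$. Their bound is of order $1/(m\sigma^2)$ and holds for any base algorithm and any fixed data set. The dependence on $1/\sigma$ in these approaches is polynomial.

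Within HTL, the closest work is that of Aghbalou & Staerman (2023). It extends the analysis of Kuzborskij & Orabona (2013) to logistic and other surrogate losses, and measures stability in the surrogate itself. Bachmann et al. (2022) report experiments in which LOO accuracy tracks test accuracy for kernel least squares, including in transfer tasks.

Our proof borrows several ideas. Expansion in the weights of the examples underlies the higher-order infinitesimal jackknife (Giordano et al., 2019). Truncating a Taylor series on a complex disc is central to the method of Barvinok (2016). Shalev-Shwartz et al. (2011) embed analytic functions of a linear predictor in a Hilbert space.

We also need the sensitivity bound for polynomial threshold functions conjectured, up to the constant, by Gotsman & Linial (1994). This is Lemma 1, and we claim no credit for it. Its proof is reconstructed from memory of a recent solution, which we believe is due to OpenAI (2026) but for which we have no checked reference. We give the proof in full, so that nothing rests on this recollection. The earlier theorem of Kane (2014) gives the same bound for constant degree, up to polylogarithmic factors.

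## 4. Hypothesis Transfer Learning through Analytic Losses

The first algorithm is biased regularization with a general convex training loss.

**Algorithm 1.** *Output $f_S(x)=f'(x)+W_Sx$, where*

$$W_S=\operatorname*{argmin}_W\ \frac1m\sum_{i=1}^m\phi\big(f'(x_i)+Wx_i,\,y_i\big)+\lambda\|W\|_F^2 .$$

For $\phi(u,y)=\|u-e_y\|^2$, this is the untruncated RLS transfer algorithm of Kuzborskij & Orabona (2013), applied to each class. Our main interest is in the following losses.

**Definition 2 (Admissible loss).** *A convex loss $\phi$ is $(\rho,G)$-admissible if, for each $y$, its gradient $g(\cdot,y)$ extends holomorphically to $\{u\in\mathbb C^K:\|\operatorname{Im}u\|_\infty<\rho\}$, and on this set*

$$\|g(u,y)\|_2\le G,\qquad \operatorname{Re}\big(v^*\,\partial_ug(u,y)\,v\big)\ge0\quad\text{for all }v\in\mathbb C^K .$$

The logistic loss $\phi(u,y)=\log\sum_ke^{u_k}-u_y$ is $(\pi/8,3)$-admissible for every $K$. Indeed, $g=q-e_y$ with $q_k=e^{u_k}/\sum_le^{u_l}$. All the $e^{u_k}$, and hence their sum, lie in the sector $|\arg|<\pi/8$. So $\|q\|_1\le1/\cos(\pi/8)$ and $|\arg(q_kq_l)|<\pi/2$. The second condition follows from

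$$\partial_ug=\sum_{k<l}q_kq_l(e_k-e_l)(e_k-e_l)^\top .$$

### 4.1. Fine-Tuning

The second algorithm does not require convexity. Let $F(w,x)\in\mathbb R^K$ be a model with parameters $w\in\mathbb R^d$, and let the source be $f'=F(w',\cdot)$. Write $g(w,z)$ for the gradient in $w$ of the training loss on $z$.

**Algorithm 2.** *Starting from $w_0=w'$, take finitely many steps*

$$w_{j+1}=w_j-\frac{\eta_j}m\sum_{i=1}^mg(w_j,z_i),$$

*with fixed step sizes $\eta_j\ge0$ of sum $T$. Output the model at the last iterate.*

We call the model *$(\rho,G,B)$-analytic* if every $g(\cdot,z)$ and $F(\cdot,x)$ extends holomorphically to the $\rho$-neighbourhood in $\mathbb C^d$ of the real ball $\|w-w'\|\le GT$, with $\|g\|_2\le G$ and $\|F\|_\infty\le B$ there.

## 5. Analysis by Hypothesis Stability

**Definition 3 (Decision stability).** *Let $\tilde S$ be $S$ with $z_1$ replaced by an independent copy. The decision stability of an algorithm is*

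$$\gamma=\mathbb P\big(\hat y(f_S,x)\ne\hat y(f_{\tilde S},x)\big).$$

This bounds the replace-one hypothesis stability for all cost matrices at once. It controls the LOO risk by a variant of the classical argument of Rogers & Wagner (1978).

**Theorem 1.** *For every HTL algorithm and every cost matrix,*

$$\mathbb E\big[(R_\mu(f_S)-\hat R^{\,\mathrm{loo}})^2\big]\le\frac{2\,\mathbb E[R_\mu(f_S)]}{m+1}+10\gamma .$$

*Proof.* Let $X_i=\ell(f^{\setminus i},z_i)-R_\mu(f^{\setminus i})$. Then $|X_i|\le1$ and $\mathbb EX_i^2\le\mathbb ER_\mu(f_S)$.

Fix $i\ne j$. Train $f^*$ on the $m-1$ points other than $z_i,z_j$, together with a fresh point. Define $X_i^*,X_j^*$ as above with $f^*$ in place of $f^{\setminus i},f^{\setminus j}$. Given $f^*$ and $b$, they are independent and centred. Also $\mathbb E|X_i-X_i^*|\le2\gamma$, and likewise for $j$. Hence $\mathbb EX_iX_j\le4\gamma$, and the average of the $X_i$ has second moment at most $\mathbb ER_\mu(f_S)/(m+1)+4\gamma$.

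Finally, $\mathbb E(R_\mu(f^{\setminus i})-R_\mu(f_S))^2\le\gamma$ for every $i$. Conclude with Jensen's inequality and $(u+v)^2\le2u^2+2v^2$. □

We can now state the main result.

**Theorem 2.** *Let $0<\sigma\le1/4$, and let $\mu$ be arbitrary.*

**(a)** *Run Algorithm 1 with a $(\rho,G)$-admissible loss, any source and $\lambda\ge1/m$. There is a constant $C$, depending only on $\rho$ and $G$, such that for every $\theta\ge2$,*

$$\gamma\le CK^2\,\nu\left(\frac1{\sqrt m}+\frac{\theta\sqrt{\log m}}{m\lambda}\right)\left\lceil\frac{\log(m/\sigma)}{\log\theta}\right\rceil+\frac{5K^2}{m^2}.$$

*For the logistic loss, $\nu\le13R^\phi_\mu(f')$.*

**(b)** *Run Algorithm 1 with the square loss and $\lambda\ge1/m$. Suppose that $\|e_y-f'(x)\|_2\le B$ almost surely, with $B\ge1$. Then, for an absolute constant $C$,*

$$\gamma\le CK^2\left(1+\sqrt{\frac{\log m}{m\lambda}}\right)\frac{\log(mB/\sigma)}{\sqrt m}.$$

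**(c)** *Run Algorithm 2 on a $(\rho,G,B)$-analytic model, with $B\ge1$. Then, for an absolute constant $C$,*

$$\gamma\le CK^2e^{GT/\rho}\,\frac{\log(mB/\sigma)}{\sqrt m}.$$

Over the admissible class, both terms in the parentheses of part (a) are needed.

**Theorem 3.** *There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $m\ge m_0$, $1/m\le\lambda\le1$ and $0<\sigma\le m^{-15}$. There are a $(\pi/8,3)$-admissible loss with $K=2$ and a distribution for which Algorithm 1 with $f'=0$ has*

$$\gamma\ge c_0\min\left\{1,\ \Big(\frac1{\sqrt m\,\log m}+\frac1{m\lambda}\Big)\log\frac1\sigma\right\}.$$

The loss in Theorem 3 is built for the purpose. The next result concerns RLS itself.

**Theorem 4.** *Let $K=4$ and $\sigma=0$. Let a confusion within $\{1,2\}$ or within $\{3,4\}$ cost $1/2$, and let every other error cost $1$. For every $m\ge m_0$ and every $\lambda>0$, there are a distribution and a source with $\|e_y-f'(x)\|_2\le3$ for which Algorithm 1 with the square loss satisfies*

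$$\mathbb P\Big(R_\mu(f_S)\ge\hat R^{\,\mathrm{loo}}+\tfrac1{10}\Big)\ge\tfrac15 .$$

### 5.1. Implications

We start with the dependence on $\sigma$. Fix $K$ and $\alpha>0$, and let $\lambda\ge m^{-1/2+\alpha}$. Taking $\theta=m^{\alpha/2}$ in Theorem 2(a) gives

$$\gamma=O\left(\frac{\log(m/\sigma)}{\sqrt m\,\log m}\right).$$

In the range of Theorem 3, this is optimal up to a constant. For every polynomially small $\sigma$ it equals $O(m^{-1/2})$, the stability of a majority vote between two equally likely labels. For $K=2$ and fixed $\lambda\le1$, the worst-case $\gamma$ over distributions, sources and $(\pi/8,3)$-admissible losses tends to zero exactly when

$$\log(1/\sigma)=o(\sqrt m\,\log m).$$

The Lipschitz argument requires $\sigma m\to\infty$.

The theorem also has a form without randomization. The label $\hat y(f,x)$ always belongs to the set $\{k:f_k(x)\ge\max_lf_l(x)-\sigma\}$. So the sets produced by $f_S$ and $f_{\tilde S}$ intersect with probability at least $1-\gamma$. This is an i.i.d., replace-one counterpart of the guarantee of Soloff et al. (2024), obtained without bagging and with logarithmic dependence on the tolerance.

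Next we turn to the role of the source. For logistic transfer with $\sigma>0$ and $\lambda\ge1/m$, Theorems 1 and 2 give, for every cost matrix,

$$\mathbb E\big[(R_\mu(f_S)-\hat R^{\,\mathrm{loo}})^2\big]=O\left(K^2R^\phi_\mu(f')\Big(\frac1{\sqrt m}+\frac{\sqrt{\log m}}{m\lambda}\Big)\log\frac m\sigma+\frac{K^2}{m^2}\right).\tag{1}$$

The source risk multiplies the leading term. A good source thus improves the guarantee for the LOO estimate in the cost that is actually incurred, hierarchical costs included.

Finally, suppose that the LOO risk selects among $N$ fixed choices of source, kernel and $\lambda$. Let $\Delta$ be the largest of their bounds (1). The risk of the selected classifier exceeds the best of the $N$ risks by at most twice the largest estimation error, and hence by at most $2\sqrt{N\Delta}$ in expectation. If $f'=0$ is among the choices, this also bounds the expected negative transfer.

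### 5.2. Proof of Theorem 2

Lemma 1 bounds the sensitivity of polynomial threshold functions, and Lemma 2 turns it into a criterion for decision stability. Lemmas 3–5 verify the criterion in the three cases. For $\xi\in\{\pm1\}^n$, let $\xi^i$ be $\xi$ with coordinate $i$ flipped.

**Lemma 1 (Gotsman–Linial bound; see Section 3).** *Let $p$ be a real polynomial of degree at most $D$, where $D\ge1$. For independent uniform $\xi\in\{\pm1\}^n$ and $i\in\{1,\dots,n\}$,*

$$\mathbb P\big(p(\xi)\,p(\xi^i)<0\big)\le\frac{6D}{\sqrt n}.$$

*Proof.* We may assume that $D\le\sqrt n$. After adding a small constant, we may also assume that $p$ has no zero on the cube. Put $N=2^n$, and identify functions on the cube with $\mathbb R^N$.

Let $V_k=\{\sqrt{|p|}\,q:\deg q\le k\}$ and $V_{-1}=\{0\}$. Let $\Pi_k$ be the orthogonal projection onto $V_k\cap V_{k-1}^\perp$, which has dimension $\binom nk$. Define

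$$M=\sum_{k=0}^n(k-n/2)\,\Pi_k,\qquad\text{so that}\quad\|M\|_F^2=Nn/4 .$$

*Step 1.* Let $Z_i$ be multiplication by $\xi_i$. It is symmetric and orthogonal, and it maps $V_k$ into $V_{k+1}$. Hence $\Pi_kZ_i\Pi_l=0$ for $|k-l|>1$, and therefore $\|MZ_i-Z_iM\|_F^2\le\|Z_i\|_F^2=N$.

The $(\xi,\zeta)$ entry of this commutator is $M_{\xi\zeta}(\zeta_i-\xi_i)$. Summing over $i$, with $d$ the Hamming distance, gives

$$\sum_{\xi,\zeta}d(\xi,\zeta)M_{\xi\zeta}^2\le\frac{Nn}4=\sum_{\xi,\zeta}M_{\xi\zeta}^2 .$$

Consequently,

$$\sum_{d(\xi,\zeta)\ge2}M_{\xi\zeta}^2\le\sum_\xi M_{\xi\xi}^2 .\tag{2}$$

For real $t$, the entry $(e^{\mathrm itM}Z_ie^{-\mathrm itM})_{\xi\zeta}$ has modulus at most $1$. It has the form $a_{-1}e^{-\mathrm it}+a_0+a_1e^{\mathrm it}$, where $a_1-a_{-1}$ is the entry of the commutator. Comparing $t=\pm\pi/2$ gives $|a_1-a_{-1}|\le1$. Thus

$$|M_{\xi\zeta}|\le\tfrac12\qquad(\xi\ne\zeta).\tag{3}$$

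*Step 2.* Let $H$ be multiplication by $h(\xi)=\operatorname{sign}(p(\xi))\prod_i\xi_i$. The function $\prod_i\xi_i$ is orthogonal to all polynomials of degree below $n$. So $\Pi_kH\Pi_l=0$ when $k+l<n-D$.

Since $H$ is orthogonal, the numbers $\|\Pi_kH\Pi_l\|_F^2/N$ form a distribution on pairs $(k,l)$ with both marginals $\mathrm{Bin}(n,1/2)$. Under it, $U=k-n/2$ and $U'=n/2-l$ have the same law, and $U+D\ge U'$.

For $u\ge v$ we have $(u-v)^2\le2(u|u|-v|v|)$. Hence

$$\mathbb E(U+D-U')^2\le2\,\mathbb E\big[(U+D)|U+D|-U|U|\big]\le4D\,\mathbb E|U|+2D^2 .$$

As $\mathbb E|U|\le\sqrt n/2$ and $\mathbb E(U-U')=0$, we get $\mathbb E(U-U')^2\le3D\sqrt n$. Therefore

$$Q:=\sum_{h(\xi)=h(\zeta)}M_{\xi\zeta}^2=\tfrac14\|MH+HM\|_F^2=\tfrac N4\,\mathbb E(U-U')^2\le\tfrac34ND\sqrt n .$$

*Step 3.* Let $s$ be the number of ordered pairs of neighbours on which $p$ changes sign. These pairs and the diagonal pairs all satisfy $h(\xi)=h(\zeta)$. Use (2) for pairs at distance at least two, and (3) for the other $Nn-s$ pairs of neighbours. This gives

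$$\frac{Nn}4\le2Q+\frac{Nn-s}4 .$$

So $s\le8Q\le6ND\sqrt n$. □

We now place training sets on a cube. Fix $1\le n\le m$, and draw further independent examples $z_1',\dots,z_n'$. For $\xi\in\{\pm1\}^n$, let $S_\xi$ be $S$ with $z_i$ replaced by $z_i'$ whenever $\xi_i=-1$.

**Definition 4.** *An algorithm has an $(n,D,\varepsilon,\delta)$-approximation if the following holds for almost every choice of the $m+n$ examples and of $x$. There are a set $\mathcal G\subseteq\{\pm1\}^n$ of uniform measure at least $1-\delta$, and a polynomial map $p:\mathbb R^n\to\mathbb R^K$ of degree at most $D$, such that*

$$\|f_{S_\xi}(x)-p(\xi)\|_\infty\le\varepsilon\qquad(\xi\in\mathcal G).$$

*The approximation is localized if also $\|f_{S_\xi}(x)-f_{S_\zeta}(x)\|_\infty\le1/8$ for all $\xi,\zeta\in\mathcal G$.*

**Lemma 2.** *An algorithm with an $(n,D,\varepsilon,\delta)$-approximation satisfies*

$$\gamma\le\frac{3K^2D}{\sqrt n}+\frac{4K^2\varepsilon}\sigma+2\delta .$$

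*If the approximation is localized and $\delta\le1/2$, the first term can be multiplied by $2\nu$.*

*Proof.* By symmetry, $\gamma$ is the probability that $S_\xi$ and $S_{\xi^i}$ give different predictions at $x$, for uniform $\xi$ and $i$. Condition on all the examples and on $z$.

Call $(\xi,b)$ *regular* if $\xi\in\mathcal G$ and any two coordinates of $f_{S_\xi}(x)+b$ differ by more than $2\varepsilon$. Each $b_k-b_l$ has density at most $1/\sigma$. So each of $(\xi,b)$ and $(\xi^i,b)$ fails to be regular with probability at most $\delta+2K^2\varepsilon/\sigma$.

Suppose that both are regular and the predictions differ. Then one of the $\binom K2$ polynomials $p_k-p_l+b_k-b_l$ changes sign between $\xi$ and $\xi^i$. By Lemma 1, for each $b$ this has probability at most $3K^2D/\sqrt n$. This proves the first claim.

In the same event, one of the two predictions is wrong, so the margin at $z$ is at most $\sigma\le1/4$ at some point of $\mathcal G$. If the approximation is localized, the margin is then at most $1/2$ on all of $\mathcal G$. The event is therefore empty unless

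$$2\,\mathbb P_\xi\big(\operatorname{mar}(f_{S_\xi},z)\le\tfrac12\big)\ge1 .$$

So its conditional probability is at most $3K^2D/\sqrt n$ times the left-hand side, whose expectation is $2\nu$. □

From here on, $\tau=m\lambda$. Algorithm 1 only involves the span of finitely many inputs, so we may work in $\mathbb R^d$.

**Lemma 3.** *Let $\phi$ be $(\rho,G)$-admissible, $r=\min\{\rho/4,1/16\}$ and $\theta\ge2$. Suppose that $1\le n\le m$ and*

$$5G\theta\sqrt{n\log m}\le\tau r .\tag{4}$$

*Then Algorithm 1 has a localized $(n,D,\theta^{-D},m^{-2})$-approximation for every $D\ge1$.*

*Proof.* Give weight $1/2$ to $z_i$ and $z_i'$ for $i\le n$, and weight $1$ to the other examples. Let $W_0$ minimize the weighted sum of losses plus $\tau\|W\|_F^2$. For an example $\bar z=(\bar x,\bar y)$ and $V\in\mathbb C^{K\times d}$ with $\|V\|_F<\rho$, put

$$\Gamma_{\bar z}(V)=g\big(f'(\bar x)+W_0\bar x+V\bar x,\ \bar y\big)\,\bar x^\top .$$

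For $s\in\mathbb C^n$, define

$$\mathcal F_s(V)=2\tau(W_0+V)+\sum_{i\le n}\Big(\frac{1+s_i}2\Gamma_{z_i}(V)+\frac{1-s_i}2\Gamma_{z_i'}(V)\Big)+\sum_{i>n}\Gamma_{z_i}(V).$$

Then $\mathcal F_0(0)=0$. For $\xi\in\{\pm1\}^n$, any real zero of $\mathcal F_\xi$ equals $W_{S_\xi}-W_0$, by strict convexity. For $t\in\mathbb C$ we have

$$\mathcal F_{t\xi}=\mathcal F_0+\tfrac t2P_\xi,\qquad P_\xi=\sum_{i\le n}\xi_i(\Gamma_{z_i}-\Gamma_{z_i'}).$$

*Step 1: a uniform bound on $P_\xi$.* Expand $g(f'(\bar x)+W_0\bar x+v,\bar y)=\sum_{\alpha\in\mathbb N^K}a_\alpha v^\alpha$ on the polydisc of radius $\rho$. Parseval's identity gives $\sum_\alpha\|a_\alpha\|^2\rho^{2|\alpha|}\le G^2$. Hence

$$\Psi_{\bar z}=\big(\rho^{|\alpha|}\,a_\alpha\otimes\bar x\otimes\bar x^{\otimes|\alpha|}\big)_\alpha$$

has norm at most $G$ in a Hilbert direct sum of tensor spaces.

Let $V_1,\dots,V_K$ be the rows of $V$. Contract the last $|\alpha|$ factors of component $\alpha$ with $\bigotimes_k(V_k/\rho)^{\otimes\alpha_k}$, and sum over $\alpha$. This linear map does not depend on $\bar z$, and it sends $\Psi_{\bar z}$ to $\Gamma_{\bar z}(V)$. By Cauchy–Schwarz, its squared norm is at most

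$$\sum_\alpha\prod_k\Big(\frac{\|V_k\|}\rho\Big)^{2\alpha_k}=\prod_k\Big(1-\frac{\|V_k\|^2}{\rho^2}\Big)^{-1}\le\Big(1-\frac{\|V\|_F^2}{\rho^2}\Big)^{-1}.$$

Put $L_\xi=\|\sum_i\xi_i(\Psi_{z_i}-\Psi_{z_i'})\|$. It follows that $\|P_\xi(V)\|_F\le2L_\xi$ for $\|V\|_F\le\rho/2$. By Cauchy's estimate, the derivative of $P_\xi$ has operator norm at most $8L_\xi/\rho$ for $\|V\|_F\le r$.

For Hilbert space vectors $v_i$, Pinelis (1994) gives

$$\mathbb P\Big(\big\|\textstyle\sum_i\xi_iv_i\big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_i\|v_i\|^2}\Big).$$

So the set $\mathcal G=\{\xi:L_\xi\le5G\sqrt{n\log m}\}$ has measure at least $1-2m^{-25/8}\ge1-m^{-2}$.

*Step 2: a solution for complex weights.* Let $\xi\in\mathcal G$ and $|t|\le\theta$, so that $|t|L_\xi\le\tau r$ by (4). Admissibility gives, for every complex direction $E$,

$$\operatorname{Re}\langle E,\partial\mathcal F_0(V)E\rangle\ge2\tau\|E\|_F^2 .$$

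Combining this with Step 1 and $\mathcal F_0(0)=0$, we obtain

$$\operatorname{Re}\langle E,\partial\mathcal F_{t\xi}(V)E\rangle\ge\tau\|E\|_F^2\qquad(\|V\|_F\le r),\tag{5}$$

$$\operatorname{Re}\langle V,\mathcal F_{t\xi}(V)\rangle\ge2\tau r^2-|t|L_\xi r>0\qquad(\|V\|_F=r).\tag{6}$$

By (6) and Brouwer's theorem, $\mathcal F_{t\xi}$ has a zero $V_\xi(t)$ in the open ball of radius $r$. By (5), this zero is unique in the ball and the derivative there is invertible. The implicit function theorem then shows that $V_\xi(t)$ is holomorphic for $|t|<\theta$.

The complex conjugate of $V_\xi(1)$ is also a zero of $\mathcal F_\xi$. By uniqueness $V_\xi(1)$ is real, so it equals $W_{S_\xi}-W_0$. Since $2r\le1/8$, this gives localization.

*Step 3: one polynomial for all $\xi\in\mathcal G$.* Near $s=0$, the equation $\mathcal F_s(V)=0$ has a holomorphic solution $\sum_{j\ge1}U_j(s)$, where $U_j$ is a real homogeneous polynomial map of degree $j$. For small $t$, uniqueness gives $V_\xi(t)=\sum_jt^jU_j(\xi)$. This is therefore the Taylor series of $V_\xi$ on the whole disc $|t|<\theta$.

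Cauchy's estimate gives $\|U_j(\xi)\|_F\le r\theta^{-j}$ for $\xi\in\mathcal G$. Hence

$$p(\xi)=f'(x)+W_0x+\sum_{j\le D}U_j(\xi)\,x$$

approximates $f_{S_\xi}(x)$ on $\mathcal G$ within $r\sum_{j>D}\theta^{-j}\le\theta^{-D}$. □

**Lemma 4.** *In the setting of Theorem 2(b), let $\tau'=\max\{\tau,32\log m\}$ and $a=\tau/(2\tau')$. For every $D\ge1$, the algorithm has an $(m,D,\varepsilon,m^{-2})$-approximation with $\varepsilon=2mBa^{-1}e^{-D\sqrt{2a}}$.*

*Proof.* Let $\Sigma_\xi=\sum\bar x\bar x^\top$ and $Y_\xi=\sum(e_{\bar y}-f'(\bar x))\bar x^\top$, with sums over $S_\xi$. Both are affine in $\xi$. Let $\Sigma$ be the mean of $\Sigma_\xi$, and put $A_\xi=\tau I+\Sigma_\xi$ and $A=\tau I+\Sigma$. Then

$$f_{S_\xi}(x)=f'(x)+Y_\xi A_\xi^{-1}x,\qquad A_\xi\preceq2A .$$

Write $\hat x=(\tau'I+\Sigma)^{-1/2}x$ and $E_i=\frac12(\hat x_i\hat x_i^\top-\hat x_i'\hat x_i'^\top)$. Since $\|\hat x\|^2\le1/\tau'$,

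$$\sum_iE_i^2\preceq\frac1{2\tau'}\sum_i(\hat x_i\hat x_i^\top+\hat x_i'\hat x_i'^\top)\preceq\frac I{\tau'} .$$

For symmetric matrices in dimension $d$, Tropp (2012) gives

$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_i\xi_iE_i\big)\le-u\Big)\le d\exp\Big(-\frac{u^2}{2\|\sum_iE_i^2\|}\Big).$$

Our matrices act on a subspace of dimension at most $2m$. So $\sum_i\xi_iE_i\succeq-I/2$ on a set $\mathcal G$ of measure at least $1-2me^{-\tau'/8}\ge1-m^{-2}$. On this set,

$$A_\xi\succeq\frac\tau{\tau'}(\tau'I+\Sigma_\xi)\succeq a(\tau'I+\Sigma)\succeq aA .$$

Thus $Q_\xi=A^{-1/2}A_\xi A^{-1/2}$ has its spectrum in $[a,2]$. The usual Chebyshev construction gives a polynomial $q$ of degree $D-1$ with $|1-uq(u)|\le2e^{-D\sqrt{2a}}$ on $[a,2]$. Take

$$p(\xi)=f'(x)+Y_\xi A^{-1/2}q(Q_\xi)A^{-1/2}x .$$

Its degree is at most $D$. The error bound follows from $\|Y_\xi\|\le mB$, $\|A^{-1}\|\le1$ and $\|Q_\xi^{-1}\|\le1/a$. □

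**Lemma 5.** *In the setting of Theorem 2(c), let $1\le n\le\frac m2e^{-2GT/\rho}$. For every $D\ge1$, the algorithm has an $(n,D,B2^{-D},0)$-approximation.*

*Proof.* Run the iteration with weights $(1+s_i)/2$ on $z_i$ and $(1-s_i)/2$ on $z_i'$ for $i\le n$. Call the iterates $w_j(s)$. The iterates $w_j(0)$ are real and lie within $GT$ of $w'$. By Cauchy's estimate, $g$ is $\beta$-Lipschitz on the complex ball of radius $\rho/2$ around each of them, where $\beta=2G/\rho$.

Let $|t|\le2$ and $d_j=\|w_j(t\xi)-w_j(0)\|$. As long as $d_j\le\rho/2$,

$$d_{j+1}\le(1+\beta\eta_j)\,d_j+\frac{2nG\eta_j}m .$$

By induction, $d_j\le\frac{n\rho}m\big(\exp(\beta\sum_{l<j}\eta_l)-1\big)<\rho/2$ for every $j$.

The final score is therefore holomorphic for $|t|<2$ and bounded there by $B$. It is also holomorphic in $s$ near $0$, so its $j$-th Taylor coefficient in $t$ is a polynomial of degree $j$ in $\xi$. This coefficient is bounded by $B2^{-j}$. Truncate the series at degree $D$. □

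*Proof of Theorem 2.* (a) Let $n$ be the largest integer in $[0,m]$ satisfying (4).

If $n=0$, then $\theta\sqrt{\log m}/\tau\ge r/(5G)$. Two different predictions cannot both be right, so $\gamma\le2\nu$, and the claim follows.

If $n\ge1$, then

$$\frac1{\sqrt n}\le\frac1{\sqrt m}+\frac{8G\theta\sqrt{\log m}}{r\tau}.$$

Apply Lemmas 2 and 3 with $D=\lceil\log(m^2/\sigma)/\log\theta\rceil$.

It remains to bound $\nu$ for the logistic loss. Let $\bar S$ be $S$ with $z_1$ replaced by the test point $z$. On real arguments $\|g\|_2\le\sqrt2$, so strong convexity gives $\|W_S-W_{\bar S}\|_F\le\sqrt2/\tau\le\sqrt2$. The two margins at $z$ thus differ by at most $2$. So $\operatorname{mar}(f_S,z)\le1/2$ implies

$$\phi(f_{\bar S}(x),y)\ge\log(1+e^{-5/2})>\tfrac1{13}.$$

By symmetry, $\mathbb E\,\phi(f_{\bar S}(x),y)$ is the expected training loss. Comparison with $W=0$ bounds it by $R^\phi_\mu(f')$. Markov's inequality gives $\nu\le13R^\phi_\mu(f')$.

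(b) In Lemma 4, some $D=O(\sqrt{\tau'/\tau}\,\log(mB/\sigma))$ gives $\varepsilon\le\sigma/m$. Apply Lemma 2.

(c) Take $n=\lfloor\frac m2e^{-2GT/\rho}\rfloor$. If $n=0$, the claim follows from $\gamma\le1$. Otherwise, apply Lemmas 2 and 5 with $D=\lceil\log_2(mB/\sigma)\rceil$. □

### 5.3. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We hide a small oscillation in the loss, and use two rare examples to isolate it.

*The loss.* Let $h(s)=\tanh(s/m)$. Let $\psi$ be even, real on $\mathbb R$ and holomorphic for $|\operatorname{Im}s|<\pi/4$, with

$$|\psi|\le\tfrac12,\qquad|\psi'|\le\tfrac12|h'|\tag{7}$$

on that strip. Put $\phi(u,y)=\varphi_y(u_1-u_2)$, where $\varphi_1'=-1$ and $\varphi_2'=h+\psi$. On the strip, $|h|<1$ and $|\arg h'|\le\pi/(2m)$. Hence $\operatorname{Re}\varphi_2''\ge0$, and the loss is $(\pi/8,3)$-admissible.

Suppose further that, for some $D\ge1$ and $0<\Delta\le1$:

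- the real zeros of $\psi$ are simple and at least $2/\tau$ apart;
- at least $D$ of them lie in $(0,2\sqrt m/\tau]$;
- $|\psi(s)|\ge\Delta$ whenever $s\in[-m,m]$ is at least $1/(8\tau)$ away from all of them.

We claim that there is a distribution for which

$$\sigma\le\Delta^2m^{-3}\quad\text{implies}\quad\gamma\ge c_1D/\sqrt m,\tag{8}$$

where $c_1>0$ is absolute.

*The distribution.* Let $\eta=\Delta/(4m)$. The inputs $(1,0)$ and $(0,-1)$ have label $2$ and probability $1/m$ each. The remaining mass is split equally among three inputs with label $1$:

$$x_+=(\tfrac12,\tfrac12),\qquad x_-=-x_+,\qquad x_0=\eta(1,-1).$$

Suppose that the training set contains each rare input exactly once. Let $J$ be the number of copies of $x_+$ minus the number of copies of $x_-$, and let $n_0$ be the number of copies of $x_0$. Let $w=(w_1,w_2)$ be the first row of $W_S$ minus the second. The optimality condition reads

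$$\Phi_+(w_1)=J/2+\eta n_0,\qquad\Phi_-(w_2)=J/2-\eta n_0,$$

where $\Phi_\pm(s)=\tau s+h(s)\pm\psi(s)$. Note that $\tau\le\Phi_\pm'\le2\tau$ on $\mathbb R$.

First drop the terms $\eta n_0$. Then $w_2=v_J:=\Phi_-^{-1}(J/2)$, and

$$\Phi_+(w_1)-\Phi_+(w_2)=-2\psi(v_J).$$

So $w_1-w_2$ has the sign of $-\psi(v_J)$ and modulus at least $|\psi(v_J)|/\tau$. Restoring the dropped terms changes $w_1-w_2$ by at most $\Delta/(2\tau)$. Hence, if $|\psi(v_J)|\ge\Delta$, the score gap $\eta(w_1-w_2)$ at $x_0$ has the sign of $-\psi(v_J)$ and modulus at least $\Delta^2/(8m^2)>\sigma$.

Consecutive points $v_J$ are between $1/(4\tau)$ and $1/(2\tau)$ apart. Take a zero of $\psi$ in $(0,2\sqrt m/\tau]$, and let $v_j$ be the nearest of these points. Then $|j|\le5\sqrt m$, and distinct zeros give distinct $j$. The points $v_{j-1}$ and $v_{j+1}$ lie on opposite sides of the zero, at distances in $[1/(8\tau),3/(4\tau)]$. So $J=j-1$ and $J=j+1$ give different predictions at $x_0$.

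With probability bounded below by an absolute constant, all of the following hold:

- the test input is $x_0$;
- the first training input is $x_-$, and its replacement is $x_+$;
- the other $m-1$ examples contain each rare input exactly once.

Given this, their contribution to $J$ is a sum of $m-3$ independent uniform variables on $\{-1,0,1\}$. By the local central limit theorem, it takes each value $|j|\le5\sqrt m$ with probability at least a constant times $m^{-1/2}$. This proves (8).

*Two choices of $\psi$.* Let $L=\log(1/\sigma)\ge15\log m$. First take

$$\psi(s)=4^{-D}\prod_{i=1}^D\big(h(s)^2-h(2i/\tau)^2\big),\qquad D=\Big\lfloor\min\Big\{\frac L{15\log m},\sqrt m\Big\}\Big\rfloor .$$

Condition (7) holds because $D2^{-D}\le1/2$. On $[-m,m]$ we have $h'\ge0.4/m$. At distance at least $1/(8\tau)$ from the zeros, this gives $|\psi|\ge(40m^2)^{-2D}\ge m^{-6D}=:\Delta$. Since $\Delta^2m^{-3}\ge m^{-15D}\ge\sigma$, (8) gives $\gamma\ge c_1D/\sqrt m$.

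Second, take

$$\psi(s)=\frac{e^{-2\omega}}{2m}\cos(\omega s)\big(1-h(s)^2\big),\qquad\omega=\min\{L/10,\tau\}\ge1 .$$

On the strip, $|\cos\omega s|$ and $|\sin\omega s|$ are at most $e^\omega$. Together with $\omega+2/m\le e^\omega$, this gives (7). The zeros are $\pi/\omega\ge2/\tau$ apart. We can take $\Delta=e^{-2\omega}m^{-3}$, and then $\Delta^2m^{-3}\ge\sigma$.

At least $\lfloor2\omega\sqrt m/(\pi\tau)\rfloor$ zeros lie in the required interval. If this number is positive, (8) gives $\gamma\ge c_1\omega/(\pi\tau)$. Otherwise $\omega/\tau<\pi/(2\sqrt m)$, and the first choice already gives that bound. The better of the two choices proves the theorem. □

*Proof of Theorem 4.* The construction makes RLS compute parities. Let $N=m^3$. For small $\varepsilon>0$, choose linearly independent unit vectors $v_1,\dots,v_N$ with

$$\langle v_j,v_l\rangle=2(1+\tau)\,\varepsilon^{|j-l|}\qquad(j\ne l).$$

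They exist because this Gram matrix tends to the identity as $\varepsilon\to0$. The input is $0$ with probability $1/2$, and is otherwise uniform on the $v_j$. Every label is $1$. The source is

$$f'(0)=e_1,\qquad f'(v_j)=(-1,\ 0,\ -\varepsilon^j,\ -\varepsilon^{N+1-j}).$$

The input $0$ is always classified correctly and does not affect training.

Suppose that the nonzero training inputs are distinct, with index set $I$, and let $j\notin I$. At $v_j$, the score of class 2 is $0$, and the score of class 1 tends to $-1$ as $\varepsilon\to0$.

Write the third row of $W_S$ as $\sum_{l\in I}\varepsilon^la_lv_l$. Dividing the $l$-th dual equation of RLS by $\varepsilon^l$ gives

$$(1+\tau)\Big(a_l+2\sum_{i\in I,\,i\ne l}\varepsilon^{|l-i|+i-l}a_i\Big)=1 .$$

As $\varepsilon\to0$, this tends to the invertible triangular system

$$(1+\tau)a_l=r_l,\qquad r_l:=1-2(1+\tau)\sum_{i\in I,\,i<l}a_i .$$

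In this limit, $r_l$ starts at $1$ and changes sign each time $l$ passes an element of $I$. The score of class 3 at $v_j$, divided by $\varepsilon^j$, therefore tends to

$$-r_j=-(-1)^{|\{l\in I:\,l<j\}|}.$$

By symmetry, the score of class 4 has the sign of $-(-1)^{|\{l\in I:\,l>j\}|}$ for small $\varepsilon$.

There are finitely many pairs $(I,j)$, so one $\varepsilon$ serves for all of them. If $I$ has an even number of elements on each side of $j$, then class 2 is predicted, at cost $1/2$. Otherwise class 3 or 4 is predicted, at cost $1$.

Let $k$ be the number of nonzero inputs in $S$. With probability $1/4-o(1)$, these inputs are distinct, $k$ is odd, $|k-m/2|\le m^{2/3}$, and $x_{m+1}=0$. On this event, $f_S$ pays $1$ at every unseen $v_j$, so $R_\mu(f_S)=1/2-o(1)$. In the LOO computation, the inputs of odd rank in $I$ pay $1/2$, and those of even rank pay $1$. Hence

$$\hat R^{\,\mathrm{loo}}=\frac{3k-1}{4(m+1)}=\frac38+o(1).$$

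The gap tends to $1/8$, and none of the $o(1)$ terms depends on $\lambda$. □

## 6. Conclusions and Future Work

We have shown that, once near-ties are resolved at a scale $\sigma>0$, the predicted label is stable at a cost logarithmic in $1/\sigma$. This holds for biased regularization with an admissible loss, for RLS with a bounded source, and for bounded-time fine-tuning of analytic models. The LOO risk can then be used with any misclassification costs. Theorem 3 shows that the rate is nearly optimal over the admissible class, and Theorem 4 shows that RLS can fail at $\sigma=0$.

Two questions remain. The lower bound uses losses adapted to $m$, $\lambda$ and $\sigma$, so the logistic loss itself may admit a better rate; in particular, we do not know whether it is stable at $\sigma=0$. The factor $K^2$ comes from a union bound over pairs of classes, and a smaller one would matter for large hierarchies.
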